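# Tolerance Analysis for Several Knapsack Items at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tolerance analysis asks how far the data of a problem can move before its optimal solution must be replaced. For the 0-1 knapsack problem, fast exact methods are known when one item changes. A direct treatment of $f$ simultaneous changes among $n$ items needs about $n^f$ dynamic programs. We show that the solutions of all these programs can be read from one short list. For integer coefficients, capacity $c$ and any fixed $f$, there is a pool of $O(c\log^f c)$ item sets with the following property. After any change of the profits and weights of any $f$ items, and any reduction of the capacity, some optimal solution agrees with a member of the pool on all unchanged items. The bound is independent of $n$ and is tight. The pool can be computed in time $nc\log^{O(1)}(nc)$, and it gives the exact joint tolerance region of any $f$ items in time $O(c\log^f c)$. The construction extends to separable programs with nonnegative integer resource constraints. For single items we show that the profit tolerance limit equals a shadow price for all but $O(\log W)$ items, on average over any $W$ consecutive capacities, where $W$ is the largest weight.

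**Keywords:** Sensitivity Analysis; Knapsack Problem; Reoptimization; Dynamic Programming

## 1 Introduction

The data of an optimization model are rarely wrong in one place only. A user may need to know what happens when two items become heavier and a third is withdrawn, without knowing in advance which items these will be.

For the fractional knapsack problem this is easy. Apart from one split item, the unchanged items that are packed always form a prefix of the order by profit-to-weight ratio. Thus $n+1$ item sets prepare us for every change. The subject of this paper is the corresponding list for the 0-1 problem. We call a family of item sets an *$f$-pool* if, after any change of at most $f$ items and any reduction of the capacity $c$, some optimal solution agrees with one of its members on all unchanged items.

Geoffrion and Nauss [10] review early work on post-optimal analysis in integer programming. Piper and Zoltners [14] already proposed storing a set of solutions. They collect near-optimal solutions and give sufficient conditions for the collection to contain the optimum of a revised problem. Schrage and Wolsey [18] bound the revised optimum using data from branch-and-bound.

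For the knapsack problem, Hifi et al. [13] gave partly approximate tolerance limits for one item, and Belgacem and Hifi [2] studied perturbations of the profits of a subset. Pisinger and Saidi [16] compute exact limits for all single items in time $O(nc\log n)$ by sharing work between overlapping dynamic programs. They ask for generalizations to other pseudo-polynomial problems. Their work sharing also applies to a list of item subsets known in advance, but preparing for all subsets of size $f$ in this way produces about $n^fc$ table entries.

Our main result is that the factor $n^f$ can be replaced by $\log^f c$. For fixed $f$, every instance has an $f$-pool of size $O(c\log^f c)$, some instances need this size, and the pool can be found within a polylogarithmic factor of the time of one dynamic program. The size stays polynomial in $c$ for $f=O(\log c)$.

Our second result concerns single items. In linear programming, the dual prices give the cost ranges of all nonbasic variables. We show that the optimal value, as a function of the capacity, plays this role in the 0-1 knapsack problem. On average over any $W$ consecutive capacities, only $O(\log W)$ items are exceptions. Table 1 collects the bounds.

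**Table 1:** Summary for integer coefficients and fixed $f$. The largest weight is $W$. Times in the right column of rows 3–5 exclude preprocessing.

| Quantity | Direct dynamic programming | This paper |
|---|---|---|
| Size of an $f$-pool | $O(n^fc)$ | $\Theta(c\log^f c)$ in the worst case |
| Time to build it | at least order $n^fc$ | $nc\log^{O(1)}(nc)$ |
| Joint profit and weight region of $f$ items | $O(nc)$ | $O(c\log^f c)$ |
| Joint profit region, averaged over capacities $0,\dots,c$ | $O(nc)$ | $O(\log^f c)$ |
| Reoptimization with the same capacity and new weights at most $W$ | $O(nc)$ | $O(W^{3/2}\log^{f+1}W)$ |
| Size of a pool for any number of changes | $2^n$ | $n^{O(\log c\log n)}$ (existence) |
| Stored values for single items and $W$ consecutive capacities | $nW$ | $O(W\log W)$ |

Related questions have been studied for other tasks. Eberle et al. [6] maintain approximate knapsack solutions under updates. Solving a changed instance from scratch takes time $\tilde O(n+W^{1.834+\varepsilon})$ for polynomially bounded coefficients [20].

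Several of our tools come from other areas. Deleting random subsets to prepare for failures is the method of Weimann and Yuster [19], and counting by sampling goes back to Clarkson and Shor [5]. Weighted voting with abstentions is due to Blum [3] and Freund et al. [9]. Alon et al. [1] complete partial 0-1 vectors by the predictions of a learning rule, and Theorem 4 applies their argument directly. The use of hypercube edges to bound leave-one-out errors comes from Haussler et al. [12].

Section 2 gives the property of knapsack solutions that we rely on, and Section 3 defines joint tolerance regions. Section 4 proves the main theorem and extends it to other problems. Section 5 gives faster queries and the shadow price theorem. Section 6 proves lower bounds and treats an unlimited number of changes.

## 2 The 0-1 Knapsack Problem

Let $N=\{1,\dots,n\}$, and let item $i$ have positive integer profit $p_i$ and weight $w_i$. Write $p(S)$ and $w(S)$ for sums over $S\subseteq N$. The problem is

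$$\text{(KP)}\qquad z^*=\max\{p(S): S\subseteq N,\ w(S)\le c\}.$$

We assume $W=\max_i w_i\le c<w(N)$. Logarithms written $\log$ have base 2, and running times count arithmetic operations and memory accesses.

To break ties, we call a set $S$ *better* than another if its vector
$$\Big(p(S),\ -w(S),\ -\sum_{i\in S}2^i\Big)$$
is lexicographically larger. For $Y\subseteq N$ and an integer $d\ge0$, let $S_Y(d)$ be the best subset of $Y$ of weight at most $d$, and let $z_Y(d)$ be its profit. We omit the subscript when $Y=N$. The *undominated solutions* of $Y$ form the family
$$\mathcal P(Y)=\{S_Y(d):0\le d\le c\}.$$

**Lemma 1** *Let $Y'\subseteq Y\subseteq N$.*

*i) If $S=S_Y(d)$, then $S\cap Y'=S_{Y'}(d-w(S\setminus Y'))$. In particular, $S\in\mathcal P(Y)$ implies $S\cap Y'\in\mathcal P(Y')$.*

*ii) The weight $w(S_Y(d))$ is nondecreasing in $d$. Distinct members of $\mathcal P(Y)$ have distinct weights and distinct profits, so $|\mathcal P(Y)|\le\min\{c,z^*\}+1$.*

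**Proof:** All three criteria are additive. If a better subset of $Y'$ fitted into capacity $d-w(S\setminus Y')$, its union with $S\setminus Y'$ would be feasible and better than $S$. This proves i). For ii), if $S_Y(d+1)\ne S_Y(d)$, then $S_Y(d+1)$ has weight $d+1$. It is better than $S_Y(d)$ although heavier, so its profit is strictly larger. □

The usual dynamic program over undominated states lists $\mathcal P(Y)$ in time $O(n\min\{c,z^*\})$. It adds the items in index order and omits the new item when both profit and weight are tied.

## 3 Tolerance Analysis for Several Items

A *change* of a set $F\subseteq N$ gives its items arbitrary new profits and nonnegative integer weights, and replaces $c$ by an integer $c'$ with $0\le c'\le c$. Let $p'$ and $w'$ be the resulting coefficients. Deleting an item is the change that sets its weight to $c+1$.

If the items packed from $F$ form the set $A$, the remaining capacity is best filled by $S_{N\setminus F}(c'-w'(A))$. The new optimal value is therefore

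$$z'=\max\big\{p'(A)+z_{N\setminus F}(c'-w'(A)) : A\subseteq F,\ w'(A)\le c'\big\}.\tag{1}$$

A solution $S^*$ remains optimal exactly when $w'(S^*)\le c'$ and $p'(S^*)$ is at least every term in (1). These conditions define the *joint tolerance region* of $F$. Computing the region means tabulating $z_{N\setminus F}(0),\dots,z_{N\setminus F}(c)$. If only profits change, at most $2^{|F|}$ of these values are needed, and the region is a polyhedron.

We call a family $\mathcal G$ of subsets of $N$ a *complete $f$-pool* if

$$\text{for all } |F|\le f \text{ and } S\in\mathcal P(N\setminus F)\text{ there is } G\in\mathcal G \text{ with } G\setminus F=S.\tag{2}$$

By (1), such a family is an $f$-pool. A member $G$ need not itself be feasible for KP, since only $G\setminus F$ is used.

The union of all families $\mathcal P(N\setminus F)$ is a complete pool of size $O(n^fc)$. To improve on this, we use the freedom to choose $G\cap F$, so that one member serves many different sets $F$.

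## 4 Exact Tolerance Analysis

**Theorem 1** *Let $f\ge1$, $M=\min\{c,z^*\}+1$ and*
$$\Lambda=\Big(22+\frac{6\log M}{f}\Big)^f.$$

*i) KP has a complete $f$-pool with at most $2M\Lambda$ members.*

*ii) A randomized algorithm finds such a pool with probability at least $1-1/n$, in time $O(nM\Lambda^2(f+\log M)\log n)$.*

*iii) For fixed $f$, a complete $f$-pool with $O(M\log^fM)$ members can be found deterministically in time $nM\log^{O(1)}(nM)$.*

**Comment:** The bound in i) is $c^{1+o(1)}$ for $f=o(\log c)$, and polynomial in $c$ for $f=O(\log c)$. The probability in ii) concerns only the construction. A successfully built pool is correct for all changes.

The proof solves a small number of subproblems, each with some items removed. By Lemma 1, every solution that we need appears in part among the solutions of these subproblems. We then let the partial solutions vote on how to fill in their missing entries.

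### 4.1 Completing Partial Solutions

Let $Y_1,\dots,Y_R\subseteq N$, and let $\mathcal E_i$ be a family of subsets of $Y_i$. Fix an integer $\rho\ge1$ and a number $0<\delta\le1$. A pair $(F,S)$ with $S\subseteq N\setminus F$ is *supported* if, for every $B\subseteq N\setminus F$ with $|B|\le\rho$, at least $\delta R$ indices $i$ satisfy

$$B\subseteq Y_i\subseteq N\setminus F\qquad\text{and}\qquad S\cap Y_i\in\mathcal E_i.\tag{3}$$

**Lemma 2** *Suppose that $|\mathcal E_i|\le E$ for all $i$, where $1\le E<2^\rho\delta$. There is a family $\mathcal G$ of at most $E/\delta$ sets that contains, for every supported pair $(F,S)$, a set $G$ with $G\setminus F=S$. It can be computed in time $O(nRE/\delta)$.*

**Proof:** We identify sets with 0-1 vectors. A *voter* is a pair $(i,T)$ with $T\in\mathcal E_i$, so there are at most $RE$ voters. The voter *agrees* with a binary string $u$ of length $j$ if $T$ and $u$ coincide on $Y_i\cap\{1,\dots,j\}$.

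*The voting rule.* By induction on the length of $u$, we define a default next bit $\pi(u)$ and a set of deviations $B(u)$. The empty string has no deviations. At $u$, the voter $(i,T)$ holds $2^{|B(u)\cap Y_i|}$ votes if it agrees with $u$, and no votes otherwise. Let $\Omega(u)$ be the total number of votes.

Suppose $u$ has length $j-1<n$. For $b\in\{0,1\}$, let $V_b$ be the number of votes held by voters with $j\in Y_i$ and $T_j=b$. Voters with $j\notin Y_i$ abstain. Let $\pi(u)$ be the bit with the larger $V_b$, choosing 0 in a tie. Put
$$B(ub)=\begin{cases}B(u)&\text{if } b=\pi(u),\\ B(u)\cup\{j\}&\text{otherwise.}\end{cases}$$
In the first case $\Omega(ub)=\Omega(u)-V_{1-b}$. In the second case $\Omega(ub)=\Omega(u)-V_{1-b}+V_b$, and $V_b\le V_{1-b}$. The total never increases, so

$$\Omega(u)\le RE\quad\text{for every string } u.\tag{4}$$

*The pool.* A voter $(i,T)$ *backs* $u$ if it agrees with $u$ and $B(u)\subseteq Y_i$. A voter that backs $ub$ also backs $u$. A voter that backs a string $u$ of length $j-1$ backs exactly one extension: the one by $T_j$ if $j\in Y_i$, and the one by $\pi(u)$ otherwise. Hence each voter backs exactly one string of each length.

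Call a string *popular* if at least $\delta R$ voters back it. There are at most $E/\delta$ popular strings of each length, and every prefix of a popular string is popular. Let $\mathcal G$ consist of the popular strings of length $n$.

*Correctness.* Let $(F,S)$ be supported. Build a string $u$ of length $n$ from left to right, copying $S$ outside $F$ and taking the default bit in $F$. Then $u\setminus F=S$ and $B(u)\subseteq N\setminus F$. Whenever $i$ satisfies (3), the voter $(i,S\cap Y_i)$ agrees with $u$.

Suppose $|B(u)|\ge\rho$, and apply (3) to a subset $B\subseteq B(u)$ of size $\rho$. At least $\delta R$ voters then hold at least $2^\rho$ votes each. This gives $\Omega(u)\ge2^\rho\delta R>RE$, contrary to (4).

Thus $|B(u)|<\rho$, and we may apply (3) to $B=B(u)$. At least $\delta R$ voters back $u$, so $u\in\mathcal G$.

*Running time.* Store each $\mathcal E_i$ in a prefix tree, together with the number of leaves below each node. This takes time $O(nRE)$. Generate the popular strings by increasing length. With a string $u$ keep $|B(u)|$ and, for each $i$, the number $|B(u)\cap Y_i|$ and the tree node for $u\cap Y_i$ if it exists. The leaves below that node are the voters from $\mathcal E_i$ that agree with $u$. They back $u$ exactly when $|B(u)\cap Y_i|=|B(u)|$. In time $O(R)$ we can therefore find $\pi(u)$, update the data for both extensions, and test whether they are popular. At most $nE/\delta$ strings are extended. □

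### 4.2 Choosing the Subproblems

**Proof of Theorem 1:** Put $L=\log M$ and

$$\rho=6f+\lceil2L\rceil,\qquad \delta=\frac1{2\Lambda},\qquad q=\frac f{f+\rho}.$$

Since $64\cdot2^y>44+12y$ for $y\ge0$, we have

$$2^\rho/M\ \ge\ (64\cdot2^{L/f})^f\ >\ 2^f\Lambda\ \ge\ 2\Lambda.\tag{5}$$

Hence $2^\rho\delta>M$.

Form a random set $Y$ by omitting each item independently with probability $q$. We have $(1-q)^\rho=(1+f/\rho)^{-\rho}\ge e^{-f}$ and $e/q\le e(8+2L/f)\le22+6L/f$. For disjoint $F$ and $B$ with $|F|\le f$ and $|B|\le\rho$, it follows that

$$\Pr[B\subseteq Y\subseteq N\setminus F]\ \ge\ q^f(1-q)^\rho\ \ge\ 1/\Lambda.\tag{6}$$

Draw $R=\lceil8\Lambda(f+\rho+1)\ln(n+1)\rceil$ independent sets $Y_i$, and put $\mathcal E_i=\mathcal P(Y_i)$. By the Chernoff bound, the probability that the event in (6) holds for fewer than $\delta R$ indices is at most $e^{-R/(8\Lambda)}$. There are at most $(n+1)^{f+\rho}$ pairs $(F,B)$. With probability at least $1-1/(n+1)$, every pair therefore has at least $\delta R$ such indices.

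Assume this, and let $|F|\le f$ and $S\in\mathcal P(N\setminus F)$. By Lemma 1, $Y_i\subseteq N\setminus F$ implies $S\cap Y_i\in\mathcal E_i$. So $(F,S)$ is supported, and Lemma 2 with $E=M$ gives a complete $f$-pool of size at most $2M\Lambda$. The dynamic programs take time $O(nRM)$ and the completion takes time $O(nRM\Lambda)$. This proves i) and ii). Part iii) is proved in Appendix B. □

### 4.3 Algorithm to Determine Tolerance Regions

We store each member $G$ as a bit vector, together with $p(G)$ and $w(G)$.

**Algorithm 1** *Given a complete $f$-pool $\mathcal G$ and a set $F$ with $|F|\le f$:*

1. *Compute $p(G\setminus F)$ and $w(G\setminus F)$ for every $G\in\mathcal G$.*
2. *For $d=0,\dots,c$, set $z_{N\setminus F}(d)=\max\{p(G\setminus F):G\in\mathcal G,\ w(G\setminus F)\le d\}$.*
3. *To solve a particular changed instance, add the changed items to this table by dynamic programming.*

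Every set considered in Step 2 is feasible, and an optimal one is present by (2). The step is carried out by grouping the members by weight and taking prefix maxima. The total time is $O(f(|\mathcal G|+c))$, which is $O(c\log^fc)$ for fixed $f$. This is a worst-case bound, and $F$ need not be known when the pool is built. An optimal solution is returned as a pointer to a member together with a subset of $F$.

### 4.4 Other Problems

Consider a *separable program*
$$\max\Big\{\sum_{i=1}^np_i(x_i):\ \sum_{i=1}^nw_i(x_i)\le(c_1,\dots,c_r),\ x_i\in D_i\Big\},$$
where each $D_i$ is finite, $p_i$ is real-valued and $w_i$ takes values in $\mathbb Z_{\ge0}^r$. Some constraints may be equations. This covers bounded, multiple-choice, nonlinear separable and multidimensional knapsack problems. Changing variable $i$ means replacing $D_i$, $p_i$ and $w_i$ by other data of this form.

**Proposition 1** *Let $M=\prod_{h=1}^r(c_h+1)$, and define $\Lambda$ as in Theorem 1. A separable program has a pool of at most $2M\Lambda$ assignments with the following property. After any change of at most $f$ variables and any reduction of the right-hand sides, if the program is feasible, then some optimal solution agrees with a member on all unchanged variables.*

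**Proof:** For each attainable vector $d\le(c_1,\dots,c_r)$, let $\mathcal P(Y)$ contain the most profitable assignment to $Y$ that consumes exactly $d$, with ties broken lexicographically. Then $|\mathcal P(Y)|\le M$, and the exchange argument of Lemma 1 shows that these families are closed under restriction. The same exchange shows that the changed program has an optimal solution whose unchanged part lies in $\mathcal P(N\setminus F)$.

In Lemma 2, let position $j$ range over $D_j$, and let the default be a value with the most votes. A deviation to $b$ changes $\Omega$ by at most $V_b-V_{\pi(u)}\le0$, so (4) still holds. Each voter still backs one string of each length. The rest of the proof of Theorem 1 i) is unchanged. □

A small dynamic program is not enough by itself. Take binary variables with unit profits and constraints $x_{2i-1}=x_{2i}$. This problem needs two states per stage. Lowering the profit of $x_{2i-1}$ to $-2$ forces the unchanged variable $x_{2i}$ to zero. A pool for $f$ changes therefore needs at least $\binom{n/2}{f}$ members.

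## 5 Faster Tolerance Analysis

Algorithm 1 reads the whole pool. We now describe three cases in which less work is needed.

### 5.1 Profit Regions for an Average Capacity

**Proposition 2** *Let $f$ be fixed. After preprocessing in time $nc\log^{O(1)}(nc)$, the following holds for every $F$ with $|F|\le f$. The joint profit tolerance region of $F$ at a given capacity $d$ can be computed in a time whose average over $d=0,\dots,c$ is $O(\log^fc)$.*

**Proof:** Add items of profit zero and weights $1,2,4,\dots,2^{\lfloor\log c\rfloor}$, and reverse the second tie-breaking criterion so that heavier sets are preferred. Lemma 1 i) still holds and $|\mathcal P(Y)|\le c+1$, so Theorem 1 applies with $M=c+1$. The added items can fill any unused capacity. Hence $S_{N\setminus F}(d)$ has weight exactly $d$ whenever $F$ consists of original items.

A member $G$ with $G\setminus F=S_{N\setminus F}(d)$ has weight $d+w(A)$ for some $A\subseteq F$. If the pool is grouped by weight, we find $z_{N\setminus F}(d)$ by applying Step 2 of Algorithm 1 to these $2^f$ groups only. Each member is read for at most $2^f$ values of $d$. The average time is therefore $O(1+|\mathcal G|/(c+1))=O(\log^fc)$. By (1), the region at capacity $d$ needs the values $z_{N\setminus F}(d-w(A))$ for $A\subseteq F$, and each obeys this average bound. □

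### 5.2 Small Weights

**Proposition 3** *Let $f$ be fixed and $W\ge2$. Consider the changes of at most $f$ items that keep the capacity $c$ and use new weights at most $W$. There is a pool of size $O(W^{3/2}\log^{f+1}W)$ for these changes. It can be built in time $nc\log^{O(1)}(nc)$ with probability at least $1-1/n$, after which each such changed instance is solved in time $O(W^{3/2}\log^{f+1}W)$.*

**Proof:** We use $W$ only as an upper bound on the weights, so we may assume that it exceeds a constant depending on $f$. Number the items by nonincreasing $p_i/w_i$, and let $X$ be the longest prefix that fits. Then $c-W<w(X)\le c$. By (1), it suffices to cover the sets $S=S_{N\setminus F}(d)$ with $c-fW\le d\le c$.

We first apply the standard proximity argument [7, 15, 17]. Let $D$ be the symmetric difference of $S$ and $X\setminus F$. For $i\in D$, put $a_i=w_i$ if $i\in S$ and $a_i=-w_i$ otherwise. The sum $\sigma=\sum_{i\in D}a_i=w(S)-w(X\setminus F)$ is at most $(f+1)W$. If $\sigma<0$, then $S$ omits an available item, so $w(S)>d-W$. Hence $|\sigma|\le(f+1)W$.

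No nonempty subset of $D$ has sum zero. Undoing that part of the exchange would preserve the weight, would not lower the profit, and would lower $\sum_{i\in S}2^i$.

Order $D$ by taking a positive term when the partial sum is at most zero and a negative term otherwise. When the required sign is no longer available, append the remaining terms. The partial sums stay in $[-W,W]$ until then, and afterwards move monotonically to $\sigma$. They are distinct, so $|D|\le2(f+1)W$.

Put $H=(f+1)W+W^{3/2}\ln W$. Choose $\Lambda$, $\rho$ and $q$ as in Section 4.2, with $M=2(2H+1)$. If $Y\cap F=\emptyset$, then
$$w(S\cap Y)-w(X\cap Y)=\sum_{i\in D\cap Y}a_i.$$
The sum on the right has mean $(1-q)\sigma$. By Hoeffding's inequality, its absolute value exceeds $H$ with probability at most $2\exp(-\ln^2W/(f+1))$. For large $W$ this is at most $1/(2\Lambda)$, since $\Lambda=O(\log^fW)$.

Now keep only the undominated solutions in a window:
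$$\mathcal E_i=\{T\in\mathcal P(Y_i):|w(T)-w(X\cap Y_i)|\le H\}.$$
By Lemma 1, $|\mathcal E_i|\le E=\min\{2H+1,c+1\}$. By (6), condition (3) holds with probability at least $1/(2\Lambda)$. Take $\delta=1/(4\Lambda)$ and $R=\lceil16\Lambda(f+\rho+1)\ln((n+1)(c+1))\rceil$. The Chernoff bound and a union bound over $(F,B,d)$ show that all required pairs are supported with probability at least $1-1/n$.

By (5), $2^\rho\delta>M/2\ge E$. Lemma 2 gives a pool with at most $4\Lambda E$ members within the stated time. Each of the at most $2^f$ terms of (1) is evaluated by one pass through the pool. □

### 5.3 Shadow Prices

For a single item $k$ and a capacity $d\ge w_k$, the profit at which the item enters or leaves the solution is
$$P_k(d)=z_{N\setminus\{k\}}(d)-z_{N\setminus\{k\}}(d-w_k).$$
This is the lower tolerance limit of a packed item and the upper limit of an unpacked one [16, Theorem 1]. The next theorem shows that it can usually be read from $z$ without removing the item.

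**Theorem 2** *Let $I$ consist of $W$ consecutive nonnegative integers. All but $O(W\log 2W)$ pairs $(k,d)\in N\times I$ satisfy both of the following.*

*i)* $z_{N\setminus\{k\}}(d)=\min\{z(d),\ z(d+w_k)-p_k\}$.

*ii) If $d\ge w_k$, then*
$$P_k(d)=\begin{cases}z(d+w_k)-z(d)&\text{if }k\in S(d),\\ z(d)-z(d-w_k)&\text{if }k\notin S(d).\end{cases}$$

**Comment:** The right-hand side in ii) is the shadow price of $w_k$ units of capacity. The number of exceptions does not depend on $n$ or on the position of $I$. By i), all $nW$ values $z_{N\setminus\{k\}}(d)$ with $d\in I$ can be stored in $O(W\log2W)$ words in addition to the input. Appendix A gives an example.

**Proof:** Call $(k,d)$ a *drop* if $k\in S(d)$ and $k\notin S(d+w_k)$. Call it a *rise* if $k\notin S(d)$ and $k\in S(d+w_k)$. We show that exceptions come from drops, that rises are rare, and that drops are bounded by nearby rises.

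*Exceptions come from drops.* Both terms in i) are upper bounds on $z_{N\setminus\{k\}}(d)$. The first is attained if $k\notin S(d)$, and the second if $k\in S(d+w_k)$. So i) holds unless $(k,d)$ is a drop. Applying the same observations at $d$ and at $d-w_k$ gives ii), unless $(k,d)$ or $(k,d-w_k)$ is a drop. It suffices to bound the number of drops with $d_0\le d<d_0+W$, for an arbitrary integer $d_0$.

*Rises are rare.* At a rise, Lemma 1 shows that $S(d)$ and $S(d+w_k)\setminus\{k\}$ both equal $S_{N\setminus\{k\}}(d)$. Thus $S(d+w_k)=S(d)\cup\{k\}$, and the two solutions leave the same residual capacity.

The rises with $d$ in a block of $W$ consecutive integers involve at most $2W$ capacities. Group these by their residual $d-w(S(d))$. Within a group the sets $S(d)$ are distinct. By the edge-isoperimetric inequality of the cube [11], among $s$ distinct sets at most $\frac s2\log s$ pairs differ in exactly one element. Summing over the groups, a block has at most $W\log2W$ rises.

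*A test function.* Let
$$g(t)=-\frac{\sin^4(t/W)}{(t/W)^3},\qquad g(0)=0.$$
This function is odd, is nonpositive for $t\ge0$, and satisfies $|g(t)|\le8(1+|t|/W)^{-3}$. It is the product of $-\sin(t/W)$ and three copies of $\sin(t/W)/(t/W)$. Hence its Fourier transform $\hat g(\theta)=\int g(t)e^{-i\theta t}\,dt$ vanishes for $|\theta|>4/W$, and $\hat g(0)=0$ because $g$ is odd. Since $4/W<2\pi/w_k$, Poisson summation gives $\sum_{j\in\mathbb Z}g(t+jw_k)=0$ for all $t$. We can therefore define
$$\psi_k(t)=\frac{w_k}W\sum_{j\ge0}g(t-jw_k)=-\frac{w_k}W\sum_{j\ge1}g(t+jw_k).$$

Use the first expression for $t\le0$ and the second for $t\ge0$. All contributions are then nonnegative, and comparison with an integral gives

$$0\le\psi_k(t)\le12(1+|t|/W)^{-2}.\tag{7}$$

For $0\le t<W$, at least $\lfloor W/w_k\rfloor\ge W/(2w_k)$ of the points $t+jw_k$ with $j\ge1$ lie in $[W,2W)$. On this interval $-g\ge\sin^4(1)/8\ge1/16$. Thus

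$$\psi_k(t)\ge1/32\qquad\text{for }0\le t<W.\tag{8}$$

*Drops are bounded by rises.* Let $x_k(d)=1$ if $d\ge0$ and $k\in S(d)$, and let $x_k(d)=0$ otherwise. Then $x_k(d)-x_k(d+w_k)$ is $1$ at a drop, $-1$ at a rise, and $0$ at all other integers $d$, including the negative ones. The function $v(d)=\sum_kw_kx_k(d)$ is bounded, and it is nondecreasing by Lemma 1. Since $\psi_k(t)-\psi_k(t-w_k)=w_kg(t)/W$, summation by parts gives

$$\begin{aligned}\sum_k\sum_{d\in\mathbb Z}\psi_k(d-d_0)\big(x_k(d)-x_k(d+w_k)\big)&=\frac1W\sum_{d\in\mathbb Z}v(d)\,g(d-d_0)\\&=\frac1W\sum_{t\ge1}\big(v(d_0+t)-v(d_0-t)\big)g(t)\ \le\ 0.\end{aligned}$$

All these sums converge absolutely. So the sum of $\psi_k(d-d_0)$ over all drops is at most its sum over all rises. We bound the first sum from below by (7) and (8), and the second from above by (7), one block at a time. The number of drops with $d_0\le d<d_0+W$ is then at most
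$$32\cdot12\cdot2\sum_{j\ge1}j^{-2}\cdot W\log2W=O(W\log2W).\qquad\square$$

## 6 Limits on the Pool Size

### 6.1 Lower Bounds

**Theorem 3** *Let $m\ge1$, $t\ge2$ and $c=2^m-1$. There is an instance with capacity $c$, $n=mt$ items and $W=2^{m-1}$ such that:*

*i) for $1\le f<t$, every $f$-pool has at least $(c+1)\big(1+\frac{m}{2f}\big)^f$ members;*

*ii) every $n$-pool has at least $(1+n/m)^m$ members;*

*iii) the formula in Theorem 2 i) fails for at least $\frac12W\log W$ pairs with $0\le d<W$.*

**Comment:** Theorems 1 and 3 together show that the worst-case size of a smallest $f$-pool is $c\cdot\big(\Theta(1+\frac{\log c}f)\big)^f$, when the number of items is unrestricted.

**Proof:** For $0\le l<m$ and $0\le j<t$, take an item $(l,j)$ of weight $2^l$ and profit $K3^l-j$, where $K=mt$. We call $l$ its level.

A *scenario* consists of a capacity $d=\sum_{l\in J}2^l$ and an index $j_l<t$ for each $l\in J$. It deletes the items $(l,j)$ with $l\in J$ and $j<j_l$. We claim that its unique optimal solution is $\{(l,j_l):l\in J\}$.

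Put $\varphi(d)=\sum_{l\in J}3^l$, which is strictly increasing in $d$. In a multiset of levels, replacing two copies of $l$ by one copy of $l+1$ preserves $\sum2^l$ and increases $\sum3^l$. So a feasible set whose multiset of levels differs from $J$ has profit at most $K\varphi(d)-K$. The proposed solution has profit at least $K\varphi(d)-m(t-1)$, which is larger. Among the sets with levels $J$, it alone takes the best available item of each level. This proves the claim.

Put $j_l=-1$ for $l\notin J$. Two different scenarios differ in some $j_l$. If $j$ is the larger of the two values, then item $(l,j)$ is deleted in neither scenario and is packed in exactly one. The scenarios therefore need different pool members. There are $(t+1)^m$ scenarios, which proves ii).

For $f<t$, the number of scenarios with at most $f$ deletions is
$$\sum_J\binom{|J|+f}f\ \ge\ \sum_J\Big(1+\frac{|J|}f\Big)^f\ \ge\ 2^m\Big(1+\frac m{2f}\Big)^f,$$
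where the last step is Jensen's inequality. This proves i).

For iii), let $d<W$ have a one in binary position $l$, and let $k=(l,0)$. The unique optimum at capacity $d$ contains $k$, and the unique optimum at $d+2^l\le c$ does not. Both upper bounds in Theorem 2 i) are then strict. There are $(m-1)W/2$ such pairs. □

### 6.2 Arbitrarily Many Changed Items

By Theorem 3 ii), a pool for all changes cannot always have size polynomial in $n$ and $c$. A quasi-polynomial size does suffice. This follows from Lemma 1 and the disambiguation argument of Alon et al. [1], which we include for completeness.

**Theorem 4** *Let $M=\min\{c,z^*\}+1$. KP has a complete $n$-pool with at most $(n+1)^{\log M\cdot\log(n+1)}$ members.*

**Proof:** Let $\mathcal C$ consist of all pairs $(Y,T)$ with $T\in\mathcal P(Y)$. A subfamily $\mathcal V$ *shatters* $J\subseteq N$ if every subset of $J$ equals $T\cap J$ for some $(Y,T)\in\mathcal V$ with $J\subseteq Y$. Let $s(\mathcal V)$ be the number of sets it shatters. By Lemma 1, all subsets of a shattered set $J$ lie in $\mathcal P(J)$. Hence $|J|\le\log M$ and $s(\mathcal C)\le(n+1)^{\log M}$.

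For an item $j$, let $\mathcal V_b$ consist of the pairs in $\mathcal V$ with $j\in Y$ and $T_j=b$. A set shattered by $\mathcal V_0$ or $\mathcal V_1$ avoids $j$ and is shattered by $\mathcal V$. If both shatter $J$, then $\mathcal V$ also shatters $J\cup\{j\}$. Thus $s(\mathcal V_0)+s(\mathcal V_1)\le s(\mathcal V)$.

To complete a solution $S\in\mathcal P(N\setminus F)$, start with $\mathcal V=\mathcal C$ and scan the items in order. The default for item $j$ is the bit $b$ with the larger $s(\mathcal V_b)$, or 0 in a tie. Write the default if $j\in F$, and write $S_j$ otherwise. Whenever the written bit $b$ differs from the default, replace $\mathcal V$ by $\mathcal V_b$.

Each deviation at least halves $s(\mathcal V)$. The pair $(N\setminus F,S)$ stays in $\mathcal V$, so $s(\mathcal V)\ge1$ throughout. There are therefore at most $\log M\cdot\log(n+1)$ deviations. Their positions determine the completed vector, which gives the bound. □

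## 7 Conclusion

For fixed $f$, all changes of $f$ knapsack items can be prepared for within polylogarithmic factors of the time of one dynamic program. The number of item sets needed is $\Theta(c\log^fc)$ in the worst case, however many items there are. The upper bound uses only that subproblems have few undominated solutions and that these are closed under restriction. It therefore extends to separable programs, although not to every problem with a small dynamic program.

The results are theoretical. We have not optimized the constants or tested the algorithms.

Three questions remain open. The first is whether the query time of Proposition 2 can be achieved for every capacity. The second is whether $W^{3/2}$ in Proposition 3 can be lowered to $W$, as Theorem 2 suggests. The third is whether the factor $\log(n+1)$ in the exponent of Theorem 4 is needed.

## Appendix A - Illustration of Theorem 2

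Table 2 uses the seven-item instance of [16], with $c=9$ and $S(9)=\{1,4\}$. The values needed are $z(0)=0$, $z(3)=z(4)=6$, $z(5)=z(6)=11$, $z(9)=15$, $z(11)=19$ and $z(16)=25$.

**Table 2:** Exact profit limits and shadow prices.

| Item $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $w_k$ | 2 | 3 | 6 | 7 | 5 | 9 | 4 |
| $p_k$ | 6 | 5 | 8 | 9 | 6 | 7 | 3 |
| $P_k(9)$ | 4 | 6 | 9 | 8 | 9 | 15 | 4 |
| Shadow price | 4 | 4 | 9 | 10 | 9 | 15 | 4 |

Both exceptions come from drops. Item 2 belongs to $S(6)=\{1,2\}$ but not to $S(9)$. Item 4 belongs to $S(9)$ but not to $S(16)=\{1,2,3,5\}$.

## Appendix B - Deterministic Choice of the Subproblems

We prove Theorem 1 iii) by two-level hashing [4, 8]. Let $\rho$ be the least positive integer with $2^\rho>2M(4f\rho)^f$. For fixed $f$ we have $\rho=O(\log M)$. Put $K=4f\rho$ and $\delta=1/(2K^f)$, so that $2^\rho\delta>M$.

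Let $Q$ consist of the first $4f\rho\lceil\log n\rceil$ primes, and let $P$ be the next prime. Consider the functions
$$h(k)=\big((a(k\bmod\ell)+b)\bmod P\big)\bmod K,\qquad \ell\in Q,\quad1\le a<P,\quad0\le b<P.$$

Let $F$ and $B$ be disjoint, with $|F|\le f$ and $|B|\le\rho$. There are at most $f\rho$ differences between an element of $F$ and an element of $B$, and each has at most $\log n$ prime divisors. So at most a quarter of the primes in $Q$ divide one of these differences. For any other prime, a given pair collides under at most a fraction $1/K$ of the choices $(a,b)$ [4]. Hence $h(F)\cap h(B)=\emptyset$ for at least half of the triples $(\ell,a,b)$.

For every triple and every $(r_1,\dots,r_f)\in\{0,\dots,K-1\}^f$, take the set
$$Y=\{k\in N:h(k)\notin\{r_1,\dots,r_f\}\}.$$
If $h(F)\cap h(B)=\emptyset$, some tuple covers $h(F)$ and avoids $h(B)$. For empty $F$ this uses $K>\rho$. Thus at least a fraction $\delta$ of the sets satisfy $B\subseteq Y\subseteq N\setminus F$.

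The number of sets is $R=\log^{O(1)}(nM)$. Lemma 2 with $\mathcal E_i=\mathcal P(Y_i)$ now gives a complete $f$-pool of size at most $2MK^f=O(M\log^fM)$, in time $nM\log^{O(1)}(nM)$. □
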